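# On the out of equilibrium order parameter of the Sherrington–Kirkpatrick model when one-time quantities equilibrate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Glauber dynamics of the Ising Sherrington–Kirkpatrick model after a quench to any temperature $0<T<T_c$, with $N\to\infty$ taken first. We assume that two one-time quantities, the energy and the distribution of the local magnetizations, tend to their equilibrium values. We prove that this alone forces weak ergodicity breaking, ultrametricity of the auto-correlation, and the static form of the staggered auto-correlation. If the susceptibility also stays bounded, the fluctuation-dissipation ratio equals Parisi's function at non-zero overlaps.

We do not prove the assumption. We show that it holds if the free energy relaxes to equilibrium from the configurations the system visits. We also show that it is necessary for the ultrametric ansatz of Cugliandolo and Kurchan.

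## 1. Introduction

Below its critical temperature the Sherrington–Kirkpatrick (SK) model has two functional order parameters. Parisi's $x(q)$ describes the Gibbs measure. The ratio $X_d(q)$ describes how an infinite system violates the fluctuation-dissipation theorem (FDT) after a quench.

Cugliandolo and Kurchan [2] found $X_d=x$ near $T_c$, from several hypotheses on the two-time functions. Baldassarri, Cugliandolo, Kurchan and Parisi [1] deduced from that solution that the staggered auto-correlation takes its static form [3]. They concluded that the aging system sees the geometry of the equilibrium states without ever settling in one. Here we derive these two-time properties from a hypothesis on one-time quantities.

Let $J$ be symmetric, with independent centred Gaussian entries of variance $(1+\delta_{ij})/N$, and write $\langle a,b\rangle=N^{-1}\sum_i a_ib_i$. Fix $\beta>1$. The Gibbs measure is $G(\sigma)\propto\exp(\frac12\beta N\langle\sigma,J\sigma\rangle)$ on $\{\pm1\}^N$. The dynamics starts from a uniform configuration. Each spin is resampled at rate one, with mean $\tanh h_i$, where $h_i=\beta\sum_{j\ne i}J_{ij}\sigma_j$.

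Let $C(t,s)=\lim_N\mathbb E\langle\sigma(t),\sigma(s)\rangle$. Let $R(t,s)$ be the limiting response of $\mathbb E\sigma_i(t)$ to a field added to $h_i$ at time $s$. These limits exist by Proposition 4, and FDT reads $R=\partial_sC$.

For a distribution function $x$ on $[0,1]$, define $\Phi$ and the diffusion $Y$ by

$$\Phi_q+\tfrac{\beta^2}2(\Phi_{yy}+x\Phi_y^2)=0,\qquad \Phi(1,y)=\log 2\cosh y,$$
$$dY_q=\beta^2x(q)M_q\,dq+\beta\,dW_q,\qquad Y_0=0,\qquad M_q=\Phi_y(q,Y_q).\tag{1.1}$$

The free energy $F$ is the minimum of the convex functional $\Phi(0,0)-\frac{\beta^2}2\int_0^1 qx\,dq$, and the minimizer is unique [7, 8]. From now on $x$ is this minimizer. It also gives the equilibrium law of the absolute overlap [11]. The support of $dx$ is an interval $[0,q_{EA}]$ with $0<q_{EA}<1$ [9]. Put

$$z(q)=\beta\int_q^1x(p)\,dp,\qquad g(\lambda,c)=\int_0^c\frac{1-z(q)^2}{(1-\lambda z(q)+z(q)^2)^2}\,dq .\tag{1.2}$$

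An integration by parts turns $g(\lambda,1)$ into the equal-time formula of [1], with $z=1+\beta\Delta$.

**Hypothesis (H).** The energy and the law of the local magnetizations reach their equilibrium values. That is,

$$\lim_{t\to\infty}\lim_N\tfrac12\mathbb E\langle\sigma(t),J\sigma(t)\rangle=F'(\beta),$$

and for every continuous $\varphi$,

$$\lim_{\ell\to\infty}\limsup_{t\to\infty}\Big|\lim_N\mathbb E\,\varphi\Big(\frac1\ell\int_t^{t+\ell}\sigma_1(u)\,du\Big)-\mathbb E\varphi(M_{q_{EA}})\Big|=0 .$$

**Theorem 1.** *Let $\beta>1$ and assume (H).*

*(a) The system ages, with weak ergodicity breaking:*

$$\lim_{\tau\to\infty}\limsup_{s\to\infty}|C(s+\tau,s)-q_{EA}|=0,\qquad \lim_{t\to\infty}C(t,s)=0\ \text{ for every } s.\tag{1.3}$$

*Moreover $\int_0^sR(t,u)\,du\to0$ as $t\to\infty$, for every $s$.*

*(b) Let $\hat C=\min(C,q_{EA})$. As $t_1,t_2,t_3\to\infty$, in any order and at any rates,*

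$$\liminf\big[\hat C(t_1,t_3)-\min\{\hat C(t_1,t_2),\hat C(t_2,t_3)\}\big]\ge0 .\tag{1.4}$$

*(c) Let $\rho$ be the semicircle density and $f$ a bounded continuous function. Both when $t=s\to\infty$ and when $t-s\to\infty$,*

$$\lim_N\mathbb E\langle\sigma(t),f(J)\sigma(s)\rangle-\int f(\lambda)\,g(\lambda,C(t,s))\,\rho(\lambda)\,d\lambda\to0 .$$

*(d) Assume also that the susceptibility $\int_0^tR(t,u)\,du$ is bounded in $t$. Then for every continuous $\varphi$ with $\varphi(0)=0$,*

$$\lim_{t\to\infty}\int_0^tR(t,u)\,\varphi(C(t,u))\,du=\int_0^1\varphi(q)\,x(q)\,dq .\tag{1.5}$$

Equation (1.5) is the statement $X_d=x$. In particular $1-r\int_0^tR\,C^{r-1}du\to\int q^r\,dx(q)$ for every $r\ge2$. These are the mean-field expressions for the moments of the dynamical distribution $P_d$ of [1].

The next theorem gives a thermodynamic condition for (H). Let $\pi_{s,\tau}$ be the law of $\sigma(s+\tau)$ given $J$ and $\sigma(s)$. Its relative entropy with respect to $G$ is its excess free energy in units of $T$.

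**Theorem 2.** *Let $\beta>1$. If $\lim_{\tau\to\infty}\limsup_{s\to\infty}\limsup_N N^{-1}\mathbb E\,\mathrm{KL}(\pi_{s,\tau}\|G)=0$, then (H) holds.*

Conversely, the ultrametric ansatz implies (H), and it has only one possible solution at each temperature.

**Theorem 3.** *Let $\beta>1$. Suppose that (1.3) and (1.4) hold with some $q_d$ in place of $q_{EA}$. Suppose that (1.5) holds for all continuous $\varphi$, with some distribution function $X$ in place of $x$. Then $X=x$, $q_d=q_{EA}$, and (H) holds.*

The closest earlier work is that of Franz, Mézard, Parisi and Peliti [4], to whom the idea that one-time quantities determine $X_d$ is due. Their argument needs a family of perturbed models to equilibrate. It also interchanges the limits of long time and weak perturbation. We use only the unperturbed dynamics, and we obtain (a)–(c) as well. The rigorous results on long-time behaviour after a low-temperature quench that we know of concern spherical models [19].

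The main tool is a sum rule, which uses the control representation of [8]. That representation was applied to incremental message passing algorithms in [13]. Glauber dynamics has no such incremental structure. We supply one by projecting the late magnetization of a spin on its own past.

Section 2 sets up the single-spin process and the long-time limit. Section 3 computes the powers of the response operator. Theorems 1 and 2 are proved in Section 4, and Theorem 3 in Section 5. Section 6 discusses the results. The estimates at finite $N$ are in two appendices.

## 2. Staggered distribution functions

Nothing in this section assumes (H).

### 2.1 The single-spin process

Consider one spin $\sigma_t$ with a uniform initial value and a rate-one clock. At each ring it becomes $\operatorname{sign}(\tanh h_t+\omega)$, where $\omega$ is a new uniform variable on $[-1,1]$ and

$$h_t=\beta\eta_t+\beta^2\int_0^tR(t,u)\,\sigma_u\,du .\tag{2.1}$$

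Here $\eta$ is an independent centred Gaussian process with covariance $C$. Write $(v,w)=\mathbb E\,vw$, with norm $\|\cdot\|$. Let $V_s$ be the closed span of $\{\sigma_u:u\le s\}$, let $\Pi_s$ be the projection on $V_s$, and let $V=V_\infty$.

When $(\sigma_t,\sigma_s)=C(t,s)$, the map $Z:\sigma_u\mapsto\eta_u$ extends to an isometry from $V$ into $L^2$. Let $A:L^2\to V$ be its adjoint, so that $\|A\|\le1$. Put

$$[v,w]_n=\sum_{j=0}^n(A^jv,A^{n-j}w),$$

and define the Chebyshev polynomials by $\sum_nS_n(\lambda)y^n=(1-\lambda y+y^2)^{-1}$.

**Proposition 4.** *There are kernels $C\ge0$ and $0\le R\le1$ that are the auto-correlation and the response of the process (2.1). At any finite set of times, the empirical law of $(\sigma_i,h_i)$ converges in probability to the law of $(\sigma,h)$. The response of a bounded continuous function of these variables, to a field applied on the same site during an interval, also converges. Finally, in probability,*

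$$\langle\sigma(t),S_n(J)\sigma(s)\rangle\to[\sigma_t,\sigma_s]_n .\tag{2.2}$$

The proof is in Appendix A. The process (2.1) is well known, and related limit theorems exist [15]. Equation (2.2) is the identity $\mathcal X^{(n)}=\beta^n\boldsymbol Q^{n+1}$ of [1]. Gaussian integration by parts gives

$$A\sigma_t=\beta\int_0^tR(t,u)\,\sigma_u\,du,\qquad h_t=\beta(Z+A)\sigma_t .\tag{2.3}$$

In particular $AV_s\subset V_s$. Note also that $\|\sigma_t-\sigma_s\|^2\le4|t-s|$.

It helps to reveal the initial condition gradually. Take an independent $\upsilon$, uniform on $[-1,0]$, and put $\sigma_s=\sigma_0\mathbf 1\{\upsilon\le s\}$ for $-1\le s<0$. Extend $\eta$ to these times using an independent Brownian bridge. The added directions are orthogonal to the old ones and are annihilated by $A$, so no formula changes. Now $V_{-1}=\{0\}$.

Let $\mathcal F_s$ be generated by $\sigma_0$, $\upsilon$, $Z(V_s)$, and the rings and variables $\omega$ up to time $s$. Then $V_s$ is $\mathcal F_s$-measurable, and $Z(V\ominus V_s)$ is independent of $\mathcal F_s$.

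**Lemma 5.** *The map $s\mapsto\Pi_s$ is strongly continuous.*

*Proof.* Only right continuity at $s\ge0$ needs an argument. Write $d\sigma=(\tanh h-\sigma)\,du+d\mathcal N$, where $\mathcal N$ is a martingale. Its variance grows at rate $2\mathbb E(1-\sigma\tanh h)$. This is bounded below by a constant $\gamma^2>0$, because $\|h\|\le2\beta$.

For a step function $\phi$ on $[s,s+\delta]$, the distance from $\int\phi\,d\sigma$ to $V_s$ is therefore at least $(\gamma-2\sqrt\delta)\|\phi\|_2$. So for small $\delta$, every unit vector of $V_{s+\delta}\ominus V_s$ has the form $(1-\Pi_s)\int\phi\,d\sigma$ with $\|\phi\|_2\le2/\gamma$. Its product with a fixed vector is a fixed bounded linear functional of $\phi\in L^2[s,s+1]$. This tends to zero uniformly as the support of $\phi$ shrinks. ∎

### 2.2 Large times

To avoid repeated extraction of subsequences, we take limits along a fixed free ultrafilter on $\mathbb N$. Bounded sequences in $L^2$, modulo those tending to zero, form a Hilbert space. The operators $Z$ and $A$, and all Lipschitz functions, act on it term by term.

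From now on a *time* may be a sequence $t=(t_k)$. It is *infinite* if $t_k\to\infty$. The objects $\sigma_t$, $V_t$ and $\Pi_t$ are defined term by term. To prove an ordinary limit it is enough to identify these limits for all sequences. Integrals over bounded time windows commute with the limit, by equicontinuity.

**Lemma 6.** *Let $t$ be an infinite time.*

*(i) There is a non-increasing Lipschitz function $c$ such that, for real $a\ge b$,*

$$C(t+a,t+b)=c(a-b),\qquad \int_{t+b}^{t+a}R(t+a,u)\,du=1-c(a-b).$$

*Put $q=c(\infty)<1$. The averages $\ell^{-1}\int_0^\ell\sigma_{t+a}\,da$ converge to a vector $m=m_t$. It is unchanged by finite shifts of $t$, and it lies in every $V_{t-\tau}$. Moreover $\|m\|^2=(m,\sigma_t)=q$.*

*(ii) Put $\theta_t=\sigma_t-m_t$ and $\varepsilon(\tau)=(c(2\tau)-q)^{1/2}$. For $w\in V_{t-\tau}$,*

$$|[\theta_t,w]_n|\le(n+1)\,\varepsilon(\tau)\,\|w\| .\tag{2.4}$$

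*(iii) The TAP equation holds: $m=\tanh\bar h$, where $\bar h=\beta(Z+A)m-\beta^2(1-q)m$.*

The proof is in Appendix B. The possible functions $c$ form a compact set. If they all have the same limit $q$, Dini's theorem makes the convergence uniform, both for $c(\tau)$ and for the averages. Thus the plateau in (1.3) and the second part of (H) are statements about every $m_t$.

## 3. Powers of $A$

### 3.1 The FDT scale

Put $\kappa=-c'\ge0$, so that $\int_0^\infty\kappa=1-q$.

**Lemma 7.** *For every infinite time $t$,*

$$A\theta_t=\beta\int_0^\infty\kappa(v)\,\theta_{t-v}\,dv,\qquad [\sigma_t,\sigma_t]_n=[m,m]_n+\beta^n(1-q)^{n+1}.\tag{3.1}$$

*Proof.* By (2.3) and Lemma 6(i), the vector $A\theta_t-\beta\int_0^\tau\kappa(v)\theta_{t-v}\,dv$ lies in $V_{t-\tau}$. Test it against a unit vector $w\in V_{t-\tau}$, using $(A\theta_t,w)=[\theta_t,w]_1-(\theta_t,Aw)$. By (2.4) its norm is at most

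$$3\varepsilon(\tau)+\beta\int_0^\tau\kappa(v)\,\varepsilon(\tau-v)\,dv,$$

which tends to zero. This gives the first formula.

By (2.4), $[\theta_t,m]_n=0$. Also $(\theta_t,\theta_{t+v})=\int_{|v|}^\infty\kappa$. Place $n+1$ intervals end to end, with independent lengths of density $\kappa/(1-q)$. By the first formula, $(A^j\theta_t,A^{n-j}\theta_t)$ equals $\beta^n(1-q)^{n+1}$ times the probability that interval $j+1$ contains the midpoint of the union. These probabilities sum to one. ∎

Since $\|A\|\le1$, it follows that $\beta(1-q)\le1$. In particular $q>0$.

### 3.2 A sum rule

Write $U_p=\Phi_{yy}(p,Y_p)$ and $\Gamma(p)=\mathbb EM_p^2$. Then $dM=\beta U\,dW$, and $U$ has drift $-\beta^2xU^2$. We use four static facts.

**(S1)** We have $x>0$ on $(0,1]$, and $\Gamma(p)=p$ on $[0,q_{EA}]$ ([9, Theorem 1.1] and [8]). On this interval it follows that $\beta^2\mathbb EU_p^2=1$ and $\beta\mathbb EU_p=z(p)$. Hence $z(0)=1$, and $z<1$ elsewhere.

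**(S2)** For any distribution function in (1.1), $0<\Phi_{yy}\le1$. The function $\Phi_{yy}\cosh^2y$ lies between two positive constants [10, Lemma 3.1].

**(S3)** For any distribution function, $\Gamma$ is strictly concave on the interval where that function equals one. Indeed, on such an interval $\Gamma'$ is strictly decreasing and then strictly increasing, with either part possibly empty [9, Corollary 5.6]. By rescaling, the interval can be prolonged indefinitely. Since $\Gamma$ is bounded, the increasing part is empty.

**(S4)** $F$ is differentiable in $\beta$, and $F'(\beta)=\int_0^1z$ [7].

Let $\Lambda(q,a)=\inf_y[\Phi(q,y)-ay]$. For a random variable $m$ in some $V_s$, with $|m|\le1$ and $q=\|m\|^2$, define

$$\mathcal T(m)=\beta(Am,m)+\mathbb E\Lambda(q,m)-\frac{\beta^2}2\int_q^1p\,x(p)\,dp .\tag{3.2}$$

For $q\ge q_{EA}$ this is the usual TAP free energy.

By Lemma 5, for each $p\le q$ there is a first time $s(p)$ with $\|\Pi_{s(p)}m\|^2=p$. Put

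$$L_p=\Pi_{s(p)}m,\qquad W_p=ZL_p,\qquad \tilde Y_p=\beta W_p+\beta^2\int_0^px(r)L_r\,dr .$$

Thus $L_p$ is the best linear prediction of $m$ from the past. It is adapted to $\mathcal F_{s(p)}$, and $W$ is a standard Brownian motion in that filtration. We have $(m,L_p)=\|L_p\|^2=p$ and $(m,W_q)=(Am,m)$. Itô's formula and (1.1) give the first of the following identities, and the second is immediate:

$$\mathbb E\Phi(q,\tilde Y_q)=\Phi(0,0)+\frac{\beta^2}2\int_0^qx(p)\big(p-\|L_p-\Phi_y(p,\tilde Y_p)\|^2\big)\,dp,$$
$$(m,\tilde Y_q)=\beta(Am,m)+\beta^2\int_0^qp\,x(p)\,dp .$$

Subtracting, we obtain the sum rule

$$F-\mathcal T(m)=\frac{\beta^2}2\int_0^qx(p)\,\|L_p-\Phi_y(p,\tilde Y_p)\|^2\,dp+\mathbb E\big[\Phi(q,\tilde Y_q)-m\tilde Y_q-\Lambda(q,m)\big].\tag{3.3}$$

Since $\Phi_{yy}\le1$, the last term is at least $\frac12\|m-\Phi_y(q,\tilde Y_q)\|^2$. In particular $\mathcal T\le F$.

The same computation with $M$ in place of $L$ has no remainder, and it gives

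$$F=\beta\int_0^{q_{EA}}z+\mathbb E\Lambda(q_{EA},M_{q_{EA}})-\frac{\beta^2}2\int_{q_{EA}}^1p\,dp .\tag{3.4}$$

Represent $m_t$ by a sequence of time averages, and apply these definitions term by term. Call $m_t$ *optimal* if $\mathcal T(m_t)=F$.

**Lemma 8.** *Let $m=m_t$ be optimal, and let $M$ be the solution of (1.1) driven by $W=ZL$. Then $q\le q_{EA}$, and $L_p=M_p$ for all $p\le q$. For $\phi\in L^2[0,q]$,*

$$A\int\phi\,dL=\int z\,\phi\,dL .\tag{3.5}$$

*Proof.* Both terms on the right of (3.3) vanish in the limit. Gronwall's lemma gives $\tilde Y=Y$, so $\int x\,\|L-M\|^2=0$. Now $x>0$ on $(0,1]$, and $L$ and $M$ are uniformly Hölder in $L^2$. Hence $L=M$. It follows that $\Gamma(p)=p$ on $[0,q]$, and (S3) gives $q\le q_{EA}$.

The projection of $M_p$ on the Gaussian space $Z(V)$ is

$$\beta\int_0^p\mathbb EU_r\,dW_r=Z\int_0^pz\,dL .$$

Thus $AL_p=AM_p=\int_0^pz\,dL$. Equation (3.5) follows by linearity and continuity. ∎

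### 3.3 Bounded time windows

In an optimal state, $L$ is a function of its own Gaussian field $ZL$. The next lemma shows that a causal dynamics cannot create such a structure in a bounded time.

**Lemma 9.** *Let $L$ belong to an optimal $m$. For all $r$ and $n$,*

$$[L_r,\sigma_u]_n=0\ \text{ if $u$ is finite},\qquad [L_r,\theta_u]_n=0\ \text{ if $u$ is infinite}.$$

*Proof.* Let $a$ be an infinite time, or let $a=-1$. Put $p=\|\Pi_am\|^2$. Let $\mathcal M$ be the closed span of the increments of $L$ on $[p,q]$, so that $\mathcal M\perp V_a$. Let $\zeta(v)$ be the norm of the projection of $\sigma_{a+v}$ on $\mathcal M$. We first show that $\zeta(v)=0$ for all real $v\ge0$.

Take a step function $\phi$ of norm one, supported inside $(p,q)$. Work with the $k$-th term of each sequence, and let $\Xi=\int\phi\,dM$. Then $\|\Xi\|=1$ and $\mathbb E[\Xi\mid\mathcal F_a]=0$.

Fix a finite grid in $[0,q)$. Let $E$ be the span of the increments of $W$ between $p_k$ and the grid points above $p_k$. Put $\Xi'=\mathbb E[\Xi\mid\mathcal F_a,E]$. The conditioning determines $W$ on the whole grid. So for a fine enough grid, $\|\Xi-\Xi'\|\le\delta$ uniformly in $k$.

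Let $\eta^E$ be the projection of $\eta$ on $E$. It vanishes up to time $a$. Let $\sigma'$ solve (2.1) with $\eta-\eta^E$ in place of $\eta$, using the same initial value, rings and variables $\omega$. Then $E$ is independent of $(\sigma',\mathcal F_a)$, and hence $(\sigma'_{a+v},\Xi')=0$.

Until the two spins first differ, their fields differ by $\beta\eta^E$. Therefore

$$\mathbb E\big[\,|\sigma_{a+v}-\sigma'_{a+v}|\;\big|\;\eta,\mathcal F_a\big]\le\beta\int_0^v|\eta^E_{a+b}|\,db .$$

It follows that

$$|(\sigma_{a+v},\Xi)|\le\delta+\beta\int_0^v\|\eta^E_{a+b}\|\,db .$$

Since $Z$ is an isometry, the limit of $\|\eta^E_{a+b}\|$ is at most $\zeta(b)$. In the limit $\Xi=\int\phi\,dL$. Let $\delta\to0$ and take the supremum over $\phi$. We get $\zeta(v)\le\beta\int_0^v\zeta$, so $\zeta=0$.

By (3.5), $A\mathcal M\subset\mathcal M$. By (2.3) and $R\le1$, the operator $A$ also preserves the closed span of $V_a$ and the vectors $\sigma_{a+v}$. These two spaces are orthogonal, so $[\cdot,\cdot]_n$ vanishes between them.

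Taking $a=-1$ proves the first assertion. For the second take $a=u-\tau$. Then $(1-\Pi_a)L_r\in\mathcal M$ and $m_u\in V_a$. By (2.4),

$$|[L_r,\theta_u]_n|=|[\Pi_aL_r,\theta_u]_n|\le(n+1)\,\varepsilon(\tau).$$

Let $\tau\to\infty$. ∎

### 3.4 Two states

The next argument uses marginal stability, as in the study of coupled Parisi diffusions in [20].

**Lemma 10.** *Let $m^1$ and $m^2$ be optimal. Then*

$$(L^1_a,L^2_b)=\min\{a,\,b,\,(m^1,m^2)\}.\tag{3.6}$$

*Proof.* Consider the Gram matrix of $\Pi_sm^1$ and $\Pi_sm^2$, with diagonal entries $q_1,q_2$ and off-diagonal entry $r$. Parametrize it by its trace. Its increments are positive semi-definite, so it is a Lipschitz path. These paths converge uniformly along the ultrafilter.

Let $(W^1_{q_1},W^2_{q_2})$ be the Gaussian martingale with the limiting covariance. The solution of (1.1) is a continuous function of the Brownian path. Lemma 8 and Itô's formula therefore give, along the whole path,

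$$r=\mathbb E\,M^1_{q_1}M^2_{q_2}=\beta^2\int\mathbb E[U^1_{q_1}U^2_{q_2}]\,dr .$$

Since $\beta^2\mathbb E(U^j)^2=1$, this says that $\mathbb E(U^1_{q_1}-U^2_{q_2})^2\,dr=0$.

Suppose that $U^1_{q_1}=U^2_{q_2}$ almost surely at some point of the path. By (S2), $|Y^1_{q_1}|-|Y^2_{q_2}|$ is bounded. The drifts are bounded, so $|W^1_{q_1}|-|W^2_{q_2}|$ is bounded too. The support of a centred Gaussian vector is a linear space, so this difference vanishes. Thus $q_1=q_2=|r|$.

Hence $r$ is constant after the last point at which $q_1=q_2=|r|$. Its value there is $(m^1,m^2)$, which is non-negative because $C\ge0$. The quantity $q_1+q_2-2r$ is non-decreasing and vanishes at that point, so it vanishes at all earlier points. Finally, $(L^1_a,L^2_b)$ is the value of $r$ at the earlier of the points where $q_1=a$ and $q_2=b$. This gives (3.6). ∎

## 4. The staggered auto-correlation and the order parameter

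**Proof of Theorem 1.** By (H), every $m_t$ has the law of $M_{q_{EA}}$, and so $q=q_{EA}$. By (H), (S4) and (3.1),

$$2(Am,m)=2\int_0^1z-\beta(1-q_{EA})^2=2\int_0^{q_{EA}}z .$$

Comparing (3.2) with (3.4), we see that every $m_t$ is optimal.

*(c)* Let $t-s$ be infinite. By (2.4), $[\sigma_t,\sigma_s]_n=[m_t,\sigma_s]_n$. By Lemma 9, this is zero if $s$ is finite, and equals $[m_t,m_s]_n$ otherwise. The case $n=0$ shows that $C(t,s)$ is $0$ or $(m_t,m_s)$ respectively. In both cases (3.5) and (3.6) give

$$[\sigma_t,\sigma_s]_n=(n+1)\int_0^{C(t,s)}z(q)^n\,dq .\tag{4.1}$$

By (3.1) this also holds for $t=s$, because $z(q)=\beta(1-q)$ above $q_{EA}$. The $S_n$ are orthonormal for $\rho$, and for $0\le z<1$,

$$\sum_n(n+1)z^nS_n(\lambda)=\frac{1-z^2}{(1-\lambda z+z^2)^2}.$$

This proves (c) for polynomials. The general case follows by uniform approximation on $[-3,3]$.

*(a)* We have just proved (1.3). For finite $s$, (4.1) gives $(A\sigma_t,\sigma_s)+(\sigma_t,A\sigma_s)=0$. Both terms are non-negative, so $\int R(t,u)C(u,s)\,du\to0$. Since $C(u,s)\ge\frac12$ for $|u-s|\le\frac14$, the response to any fixed bounded interval tends to zero.

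*(b)* For infinite times, $\hat C(t,s)=(m_t,m_s)$. Let $p$ be the minimum in (1.4). By (3.6), $L^1_p=L^2_p=L^3_p$. Applying (3.6) once more gives $(m_{t_1},m_{t_3})\ge p$.

*(d)* Let $L$ belong to $m_t$, and let $r\le q_{EA}$. By Lemmas 9 and 10,

$$(\sigma_u,L_r)=\min\{r,C(t,u)\}\qquad\text{for every time }u\le t .$$

The sequence $u$ is arbitrary, so the convergence is uniform in $u$.

Let $\nu$ be the limit of the image of $R(t,u)\,du$ under $u\mapsto C(t,u)$. It is a finite positive measure, since $R\ge0$ and the susceptibility is bounded. By (3.1) and Lemma 9, $(A\theta_t,L_r)=0$. Hence

$$\beta\int\min(r,p)\,\nu(dp)=(A\sigma_t,L_r)=(Am_t,L_r)=\int_0^rz .$$

Differentiating in $r$ gives $\nu((r,1])=\int_r^1x$ for $0<r<q_{EA}$. Values of $C$ above $q_{EA}$ occur only at finite $t-u$. So by Lemma 6(i), $\nu$ is Lebesgue measure on $(q_{EA},1]$. Thus $\nu=x(q)\,dq$ on $(0,1]$. ∎

**Proof of Theorem 2.** For $m\in[-1,1]^N$, define $\mathcal T_N(m)$ as in (3.2), with $\frac\beta2\langle m,Jm\rangle$ as the first term and the average over sites in place of $\mathbb E$.

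We use the generalized TAP bound of Chen, Panchenko and Subag [12, Theorem 1], with their infimum bounded by its value at $x$. For every $\delta>0$ there are $\epsilon>0$ and an integer $k$ such that, with probability tending to one, for all $m$,

$$\frac1{kN}\log\sum\exp\Big(\frac{\beta N}2\sum_{a\le k}\langle\sigma^a,J\sigma^a\rangle\Big)\le\mathcal T_N(m)+\delta .$$

The outer sum runs over $k$-tuples whose overlaps with $m$, and with one another, are within $\epsilon$ of $\langle m,m\rangle$.

Let $\bar m$ be the mean of $\pi=\pi_{t-\tau,\tau}$. By (A.1), the covariance matrix of $\pi$ has norm bounded independently of $N$. So $k$ independent samples form such a tuple for $\bar m$, with probability tending to one. The Gibbs variational principle, applied to $\pi^{\otimes k}$, gives

$$\mathbb E\mathcal T_N(\bar m)\ge F-N^{-1}\mathbb E\,\mathrm{KL}(\pi\|G)-o_N(1).$$

The functions $\mathcal T_N$ are uniformly equicontinuous when $\|J\|\le3$. By (B.3) we may replace $\bar m$ by a long time average as $\tau\to\infty$. Hence every $m_t$ is optimal. By Lemma 8 it has the law of $M_q$, with $q\le q_{EA}$.

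By convexity, the law of $\sigma(t)$ given $J$ also has vanishing relative entropy per spin. Let $e$ be its limiting value of $\frac12\langle\sigma,J\sigma\rangle$. The variational principle at any $\beta'$ gives $F(\beta')\ge F(\beta)+(\beta'-\beta)e$. So $e=F'(\beta)$.

Now (3.1), (3.5) and (S4) give $2\int_q^1z=\beta(1-q)^2$. This forces $x=1$ on $(q,1)$, so $q=q_{EA}$. Thus (H) holds. ∎

## 5. The converse

We prove Theorem 3. In this section $\hat C=\min(C,q_d)$, and $\Phi$ and $\Gamma$ are built from $X$. Every $m_t$ has $\|m_t\|^2=q_d$, and $q_d>0$ by Lemma 7. Lemma 6(i) and (1.5) give $X=1$ on $(q_d,1]$.

*The tree.* By (1.4), finite shifts of infinite times do not change $\hat C$. For infinite $u\le t$ it follows that

$$(m_t,m_u)=(m_t,\sigma_u)=\hat C(t,u).$$

If $\hat C<q_d$, this is obtained by averaging over shifts. If $\hat C=q_d$, averaging gives $(m_t,m_u)\ge q_d$, so that $m_t=m_u$. Thus the vectors $m_t$ form an ultrametric set.

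Fix $m=m_t$ and $p<q_d$, and take $p_j<q_d$ strictly decreasing to $p$. By (1.3) and the continuity of $C$, there are later times whose vectors $m^j$ satisfy $(m,m^j)=p_j$. Ultrametricity gives $(m^i,m^j)=\min(p_i,p_j)$ for $i\ne j$. So the Cesàro means of the $m^j$ converge. In this section $L_p(m)$ denotes their limit, and $L_{q_d}(m)=m$. Ultrametricity also gives

$$(L_p(m),L_{p'}(m'))=\min\{p,\,p',\,(m,m')\}.\tag{5.1}$$

*The reaction field.* Let $f_\tau=\int_0^{t-\tau}R(t,u)\,\sigma_u\,du$. Under $u\mapsto C(t,u)$, the measure in this integral becomes $X(p)\,dp$ on $[0,c(\tau)]$, which has no atoms. Whenever $C(t,u)$ and $C(t,u')$ are distinct points of $(0,q_d)$, the correlation $C(u,u')$ is the smaller of them. As $\tau\to\infty$ we therefore get

$$\|f_\tau\|^2\to\iint\min(p,p')X(p)X(p')\,dp\,dp',\qquad (f_\tau,L_p)\to\int\min(p,p')X(p')\,dp',$$

with integrals over $[0,q_d]$. Hence $f_\tau\to\int XL_p\,dp$. By (3.1),

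$$Am=\beta(1-q_d)\,m+\beta\int_0^{q_d}X(p)L_p\,dp .$$

The TAP equation of Lemma 6(iii) becomes

$$m=\tanh\tilde Y_{q_d},\qquad \tilde Y_p=\beta ZL_p+\beta^2\int_0^pX(r)L_r\,dr .\tag{5.2}$$

*Backward induction.* Let $d(p)=\sup_m\|L_p-\Phi_y(p,\tilde Y_p)\|$. Then $d(q_d)=0$ by (5.2). Let $p'=p+\delta\le q_d$, put $b=\beta^2\int_p^{p'}X$, and take $m^j$ as above with $p_j<p'$.

By (5.1), the Cesàro means of $L_{p'}(m^j)$ converge to $L_p(m)$, and

$$\tilde Y_{p'}(m^j)=\tilde Y_p(m)+bL_p(m)+\beta\xi_j+O(\delta^{3/2}).$$

Here the $\xi_j=Z(L_{p'}(m^j)-L_p(m))$ are jointly Gaussian. They have variance $\delta$, and their covariances tend to zero. Their empirical law therefore converges, in Wasserstein distance, to that of $\xi\sim N(0,\delta)$. Since $\Phi_y$ is 1-Lipschitz,

$$\big\|L_p-\mathbb E_\xi\Phi_y(p',\tilde Y_p+bL_p+\beta\xi)\big\|\le d(p')+O(\delta^{3/2}).$$

On the other hand $M$ is a martingale, so

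$$\Phi_y(p,y)=\mathbb E_\xi\Phi_y\big(p',y+b\Phi_y(p,y)+\beta\xi\big)+O(\delta^{3/2}).$$

Together these give $(1-\beta^2\delta)\,d(p)\le d(p+\delta)+O(\delta^{3/2})$. Iterating and letting $\delta\to0$, we find $d=0$.

Thus $\tilde Y$ solves (1.1) with $X$ in place of $x$. It is driven by $ZL$, which has Brownian finite-dimensional laws. Euler approximation shows that $L_p$ has the law of $M_p$. Hence $\Gamma(p)=p$ on $[0,q_d]$.

*Identification.* We have $\Gamma'(q_d)=1$, so (S3) gives $\Gamma(p)<p$ for $p>q_d$. The derivative of the Parisi functional at $X$, in the direction $x-X$, is

$$\frac{\beta^2}2\int_0^1(\Gamma(p)-p)\,(x(p)-X(p))\,dp\ge0 .$$

By convexity and uniqueness of the minimizer, $X=x$. Since $X=1$ above $q_d$, we have $q_d\ge q_{EA}$, and (S3) excludes strict inequality. So every $m_t$ has the law of $M_{q_{EA}}$. Finally,

$$\tfrac12[\sigma_t,\sigma_t]_1=\beta\int_0^tR(t,u)C(t,u)\,du=\beta\int_0^1q\,x(q)\,dq=F'(\beta).$$

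This proves (H). ∎

## 6. Discussion

Theorems 1 and 3 show that (H) and ultrametric aging are equivalent, apart from the response accumulated at zero overlap. We have not controlled that response. This is why part (d) assumes a bounded susceptibility and requires $\varphi(0)=0$. We have also not proved that $C$ is monotone in its arguments. If it is, (1.4) becomes the triangle relation $f=\min$ of [2].

Under (H), Lemma 8 gives a probabilistic meaning to the connection between dynamics and replicas observed in [1]. The best linear prediction of a late magnetization, indexed by its variance, is Parisi's martingale. The Gaussian field of that prediction is the Brownian motion in (1.1). By (3.5), the response operator acts on its increments as multiplication by $z(q)$, and the numbers $z(q)/\beta$ are the eigenvalues of the Parisi matrix.

Whether (H) holds remains open, and the numerical evidence is mixed. Simulations support the convergence of the energy and of the fluctuation-dissipation plot [1, 6, 18]. Other large simulations indicate that $C(t,s)$ has a positive limit at fixed $s$ [5].

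Theorem 1 restricts the possibilities without any assumption. If $C(t,s)$ fails to vanish for a single $s$, then the energy or the law of the local magnetizations fails to equilibrate. By Theorem 2, the states visited then have an extensive excess of free energy at arbitrarily late times. The same conclusions follow from any persistent violation of (1.4).

## Appendix A

We prove Proposition 4. We work on the event $\|J\|\le3$, whose complement has exponentially small probability. The constants $K$ do not depend on $N$, and $|\cdot|$ is the Euclidean norm.

*A gradient bound.* This is an estimate of Bakry–Émery type. Let $D_if$ be half the difference between the values of $f$ at $\sigma_i=1$ and $\sigma_i=-1$. Put $b_j=\tanh h_j$. The generator is $\mathcal L=\sum_j(b_j-\sigma_j)D_j$. For $g_i=D_ie^{t\mathcal L}f$ we have

$$(\partial_t-\mathcal L)g_i=-g_i+\sum_{j\ne i}(D_ib_j)(g_j-2\sigma_iD_jg_i),$$
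$$\mathcal L(g_i^2)=2g_i\mathcal Lg_i+2\sum_j(1-\sigma_jb_j)(D_jg_i)^2 .$$

Now $D_ib_j=\beta J_{ij}(1-b_j^2)+O(J_{ij}^2)$ for $i\ne j$, so this matrix has bounded norm. Also $|D_ib_j|\le K|J_{ij}|(1-\sigma_jb_j)$. By Cauchy–Schwarz, the terms containing $D_jg_i$ are absorbed by the last sum. Hence $(\partial_t-\mathcal L)|g|^2\le K|g|^2$, and

$$|De^{t\mathcal L}f|\le e^{Kt}\sup|Df|,\qquad \operatorname{Var}\big(f(\sigma(t))\mid J,\sigma(0)\big)\le Ke^{Kt}\sup|Df|^2 .\tag{A.1}$$

Call a map from $\{\pm1\}^N$ to $\mathbb R^N$ *regular* if its values have norm $O(\sqrt N)$ and its Jacobian $(D_jf_i)$ has bounded operator norm. Regularity is preserved by $J$, and by $e^{t\mathcal L}$ because of (A.1).

It is also preserved by coordinatewise functions with bounded first and second derivatives, and by products of bounded coordinates. Indeed, the second-order remainders are dominated by squares of Jacobian entries, which have bounded row and column sums. For regular $f$ and $g$ we have $|D\langle f,g\rangle|\le KN^{-1/2}$.

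*Freezing the fields.* Consider the observables

$$N^{-1}\sum_i\prod_a\varphi_a\big(\sigma_i(t_a),h_i(t_a)\big),\qquad \langle\sigma(t),S_n(J)\sigma(s)\rangle,$$

where the $\varphi_a$ and their first two derivatives are bounded. Let $\Psi_u$ be the conditional expectation of one of them at time $u$. By the closure properties, its gradient in the current configuration is at most $KN^{-1/2}$. In particular the observable has variance $O(1/N)$ given $J$.

Modify the dynamics by recomputing the fields only at multiples of $\delta$. The two generators applied to $\Psi_u$ differ by

$$\sum_j\big(b_j(u)-b_j(\delta\lfloor u/\delta\rfloor)\big)D_j\Psi_u .$$

This has mean absolute value $O(\sqrt\delta)$. So the expectations of the observables, given $J$, change by $O(\sqrt\delta)$, uniformly in $N$.

*State evolution.* The modified dynamics consists of finitely many multiplications by $J$ and coordinatewise operations with independent noise. For such iterations, state evolution [16] says that the empirical laws converge and that $Jv$ becomes $Zv+Av$. The variables $Zv$ are centred Gaussian, with covariance $(v,v')$. The term $Av$ equals $\sum_w\mathbb E[\partial v/\partial(Zw)]\,w$, summed over the earlier inputs $w$. The sign function is handled by smoothing, since $\omega$ is independent and has a density.

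This gives the discrete form of (2.1), with kernels $C^\delta$ and $R^\delta$. Append further multiplications by $J$. Since $AZ=1$, the recursion $S_{n+1}=\lambda S_n-S_{n-1}$ gives $S_n(Z+A)=\sum_jZ^jA^{n-j}$. This is the discrete form of (2.2).

*Signs.* We argue by induction on the step. If $R^\delta\ge0$ so far, the spin is an increasing function of the earlier fields, of $\sigma_0$, and of the variables $\omega$. The next responses are then non-negative. They are at most one, because a field acts only at a ring.

If also $C^\delta\ge0$ so far, these variables are associated, by Pitt's theorem [17]. Given the ring times, the spins are centred increasing functions of them. So the next correlations are non-negative.

*The limit $\delta\to0$.* Up to $O(\delta)$, both kernels are uniformly Lipschitz in their first argument. Along a subsequence, $C^\delta\to C$ locally uniformly and $R^\delta(t,\cdot)\to R(t,\cdot)$ weakly. Given the finitely many ring times in a bounded interval, the successive updates converge in law to those of (2.1). The iterated integrals in (2.2) converge as well. The $O(\sqrt\delta)$ estimate identifies these limits with those of the original dynamics.

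*Responses.* In all these processes, the response of an observable to a field applied during an interval $I$ is its correlation with the score

$$\frac12\int_I\big[(1+\sigma b)\,d\sigma+\sigma(1-b^2)\,du\big],$$

where the integrand is taken at left limits. Riemann sums of mesh $\Delta$ approximate the score in $L^1$ within $O(\sqrt\Delta)$, uniformly in $N$ and in $\delta\le\Delta$. So the responses converge, and $R$ is the response of the limiting process. ∎

## Appendix B

We prove Lemma 6. The control of FDT violations by entropy production is an idea of Cugliandolo, Dean and Kurchan [14]. That aging dynamics approaches solutions of the TAP equations was argued in [21].

*Entropy production.* Let $\mu_u$ be the law of $\sigma(u)$ given $J$, and put $\mathcal D(u)=N^{-1}\mathrm{KL}(\mu_u\|G)$. Then $0\le\mathcal D\le K$. Let $e_i=b_i-\mu_u[\sigma_i\mid\sigma_j,\ j\ne i]$. By Pinsker's inequality,

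$$N^{-1}\sum_i\mu_u(e_i^2)\le-2\dot{\mathcal D}(u).\tag{B.1}$$

Pass to a subsequence of $N$ along which the monotone functions $\mathbb E\mathcal D$ converge. The limit is bounded. So the mean integral of (B.1) over a window of fixed length vanishes as $N\to\infty$ and the window then moves to infinity.

We use three exact identities:

$$\mu_u(\mathcal Lf)=\sum_j\mu_u(e_jD_jf),$$
$$\mu_u\big[\langle\mathcal Lf,g\rangle-\langle f,\mathcal Lg\rangle\big]=\sum_j\mu_u\big[e_j(\langle D_jf,g\rangle-\langle f,D_jg\rangle)\big],$$
$$\partial_u\,\mu_u(\sigma_ig_u)-\mu_u\big[(1-b_i^2)D_ig_u\big]=\mu_u\big[e_i\big(g_u+(b_i-\sigma_i)D_ig_u\big)\big].\tag{B.2}$$

In each case the factor multiplying $e_j$ does not depend on $\sigma_j$. In the last identity, $g_u$ is the conditional expectation at time $u$ of a later observable $g$. The second term on its left is the response of $g$, and its right side is at most $\|g\|_\infty\,\mu_u|e_i|$ in absolute value.

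*Parts (i) and (ii).* Apply the first identity to $\langle e^{a\mathcal L}\sigma,e^{b\mathcal L}\sigma\rangle$. It shows that the mean of this quantity is invariant under finite shifts of an infinite time. The second identity shows that this mean depends only on $a+b$, so it equals $c(a+b)$. The third gives FDT.

Since $R\ge0$, the function $c$ is non-increasing. The flip rate is bounded below, as in Lemma 5, so $q<1$. The statements about $m$ follow from the mean ergodic theorem.

Let $\bar m=\mathbb E[\sigma(t)\mid J,\sigma(t-\tau)]$. Let $m^\ell$ be the average of $\sigma(\cdot)$ over $[t-\tau-\ell,\,t-\tau]$. We have $\mathbb E\langle\bar m,\bar m\rangle\to c(2\tau)$ and $\mathbb E\langle\bar m,m^\ell\rangle=\mathbb E\langle\sigma(t),m^\ell\rangle$. Taking the limits in $N$, $t$ and $\ell$, in this order,

$$\mathbb E\langle\bar m-m^\ell,\bar m-m^\ell\rangle\to c(2\tau)-q .\tag{B.3}$$

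Let $w$ be a linear combination of configurations before time $t-\tau$. By the Markov property,

$$\mathbb E\langle\sigma(t)-m^\ell,S_n(J)w\rangle=\mathbb E\langle\bar m-m^\ell,S_n(J)w\rangle .$$

Since $\|S_n(J)\|\to n+1$, the bound (2.4) follows from (2.2) and (B.3).

*Part (iii).* Let $\psi$ be a bounded Lipschitz function of the averages of $\sigma$ and $h$ over $[t-\ell,t]$. As $\ell\to\infty$, these averages converge to $m$ and $\bar h+\beta^2(1-q)m$. Let $t'$ be uniform on $[t+\tau,\,t+\tau+B]$. Put $g=\psi\,\varphi(\sigma_{t'},h_{t'})$, where $\varphi$ is smooth with compact support.

The relations (B.1) and (B.2) also hold conditionally on the history up to $t$, and the total entropy production is still at most $K$. So, up to errors whose mean over $t'$ vanishes as $B\to\infty$, we have two facts:

- the response $R_g(u)$ of $g$ equals $\partial_u\mathbb E[g\sigma_u]$ on $[t'-\tau,t']$;
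- the variable $\sigma_{t'}-\tanh h_{t'}$ is orthogonal to $\psi$ times any bounded continuous function of $h_{t'}$.

Because (2.1) is monotone in the field,

$$|R_g(u)|\le K\Big(R(t',u)+\int_u^{t'}R(t',v)R(v,u)\,dv\Big).$$

By part (i), the integral of $|R_g|$ over $[t'-\tau,t']$ is bounded uniformly in $\tau$.

Put $w=(1-\Pi_{t'-\tau})\sigma_{t'}$. By (2.4), $\|w-\theta_{t'}\|\le\varepsilon(\tau)$. Gaussian integration by parts gives

$$\mathbb E[g\,Zw]=\beta\|w\|^2\,\mathbb E[\psi\,\partial_h\varphi]+\beta\int_{t'-\tau}^{t'}R_g(u)\,(\sigma_u,w)\,du .$$

Replace $w$ by $\theta_{t'}$, at a cost $O(\varepsilon(\tau))$. Use the first fact and integrate by parts in $u$. Lemma 7, whose proof uses only parts (i) and (ii), gives

$$h_{t'}=\bar h+\beta Z\theta_{t'}+\beta^2\int_0^\infty\kappa(v)\,\sigma_{t'-v}\,dv .$$

The terms containing $\kappa$ cancel. Let $B\to\infty$ along a subsequence, then $\tau\to\infty$, and then $\ell\to\infty$. With $\Delta=\beta^2(1-q)>0$, the limiting law of $(\sigma,h,m,\bar h)$ satisfies

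$$\mathbb E\big[\psi(m,\bar h)\,\varphi(\sigma,h)\,(h-\bar h-\Delta\sigma)\big]=\Delta\,\mathbb E\big[\psi(m,\bar h)\,\partial_h\varphi(\sigma,h)\big].$$

So, given $(\sigma,m,\bar h)$, the field $h$ is Gaussian with mean $\bar h+\Delta\sigma$ and variance $\Delta$. By Bayes' rule, observing $h$ multiplies the odds of $\sigma=1$ by $e^{2(h-\bar h)}$. By the second fact, the resulting odds are $e^{2h}$. Hence $\mathbb E[\sigma\mid m,\bar h]=\tanh\bar h$. Since $t'$ was averaged over a long window, this conditional mean is also $m$. ∎
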